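# A Short Proof of the PAC Guarantee for Online Planning with Limited Model Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that plans among others can afford to keep only a few models of them. The OPIAM algorithm of Chen, Doshi and Zeng revises such a small set online and comes with a PAC bound on the resulting error in value. In this paper, we give a self-contained proof of that bound, consisting of one telescoping sum and one application of Markov's inequality. It uses no belief updates and no recursion on value functions. It also gives more: the error bound is free of the sizes of the observation spaces, and the exponent in the confidence improves by a factor of the horizon. We state explicitly the two premises on which the original analysis relies and show that neither can be dropped.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

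**General Terms:** Theory

**Keywords:** online planning; influence diagram; PAC bound; simulation lemma

## 1. INTRODUCTION

Interactive dynamic influence diagrams (I-DIDs) [3] let a subject agent $i$ plan against candidate models of another agent $j$. Because carrying many models is expensive, Chen, Doshi and Zeng [1] proposed OPIAM, which keeps a few and, after every $N$ interactions, brings in the candidate that best fits $j$'s inferred behavior.

Their main theoretical result is a PAC bound assembled from two propositions. The first converts an error in predicting $j$'s actions into an error in $i$'s optimal value. Its proof uses an auxiliary action-value function, a recursion over the horizon and four lemmas, of which two are stated without proof and a third is sketched. The second proposition bounds the prediction error from data. This paper contributes the following:

1. We prove the first proposition by fixing $i$'s policy and changing $j$'s behavior one step at a time. Beliefs serve only to compute an optimal policy, so once the policy is fixed, all four lemmas and the recursion become unnecessary.
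2. We prove the second proposition from a single exponential moment. This also avoids an intermediate inequality of [1] that is false in general.
3. We obtain better constants in both propositions, and we show by small examples that the premises of the original analysis are needed.

The two devices that we use are classical and are credited in Section 5. Our contribution is the short, complete derivation of the guarantee from them.

## 2. BACKGROUND: INTERACTIVE DID AND OPIAM

### 2.1 Representation and Solutions

States, actions $A_i,A_j$, observations $\Omega_i,\Omega_j$ and candidate models form finite sets, and the time steps are $t=0,\dots,T-1$. At any level of nesting, a model of $j$ enters the analysis through its solution. This is a distribution $\sigma(\cdot\mid h)$ over $A_j$ for each action-observation history $h$ of $j$.

Given a policy tree $\pi$ for $i$, an I-DID generates a *run* as follows. The initial state and a model of $j$ are drawn from $i$'s prior. At each step, $i$ acts by $\pi$, $j$'s action is drawn from its model's solution, and $i$ receives $R_i(s,a_i,a_j)$. The next state and the observations are then drawn from the diagram's probability tables. We write $R_i^{max}$ for the largest absolute reward, which is how the proofs in [1] use this symbol.

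Let $m^*$ be $j$'s true model and $\dot m$ the model selected by OPIAM, with solutions $\sigma^*$ and $\dot\sigma$. Let $J(\pi)$ be $i$'s expected total reward in the I-DID containing $m^*$. Let $\dot J(\pi)$ be the same quantity when $\dot\sigma$ replaces $\sigma^*$ and nothing else changes. Solving the two I-DIDs optimally gives their values and the error of interest:

$$V^T=\max_\pi J(\pi),\qquad \dot V^T=\max_\pi\dot J(\pi),\qquad \mathcal E^T=|V^T-\dot V^T|.$$

We take $|A_j|\ge2$, because otherwise there is no error of any kind.

### 2.2 Model Selection

From $N$ interactions, OPIAM infers a collection $\mathcal H_j^T$ of $N$ most probable paths of $j$. Let $\hat p_t(a)$ be the fraction of these paths with action $a$ at step $t$. Let $p_t^*$ and $\dot p_t$ be the step-$t$ action distributions assigned to $m^*$ and $\dot m$. In [1], these three distributions are written $Pr(a_j^t|\mathcal H_j^T)$, $Pr(a_j^t|m^*_{j,l-1})$ and $Pr(a_j^t|\dot m_{j,l-1})$. The prediction error and the observed misfit are

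$$\eta=\max_t\|\dot p_t-p_t^*\|_1,\qquad \delta^T=\sum_t\|\dot p_t-\hat p_t\|_1 .$$

OPIAM selects the candidate outside its current set that minimizes $\delta^T$. Our proof allows $\dot m$ to depend on the data in any way.

The analysis in [1] relies on two premises, which appear inside its proofs. We use the same two.

**(P1) $\eta$ bounds the error of the I-DID's predictions.** For every history $h$, we have $\|\dot\sigma(\cdot\mid h)-\sigma^*(\cdot\mid h)\|_1\le\eta$.

This is how $\eta$ is used in Lemma 1 of [1], at every stage of the recursion. It is automatic if $Pr(a_j^t|m)$ is the prediction that the I-DID uses at step $t$, as the shared notation in [1] suggests, but it also admits history-dependent predictions. Only histories that both models can reach matter, since elsewhere the two solutions can be set equal without changing $J$ or $\dot J$.

**(P2) $\hat p_t$ is a sample mean with true mean $p_t^*$.** The $N$ paths are independent, and $\mathbb E\,\hat p_t=p_t^*$ for every $t$.

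This is the premise under which [1] invokes Hoeffding's inequality. Actions within a path may be arbitrarily dependent. As in [1], the guarantee concerns one iteration of OPIAM, so probabilities are conditional on the earlier iterations.

## 3. PAC BOUND

Denote the coefficient in the bound of [1] by

$$C_T=(T-1)\bigl(1+3(T-1)|\Omega_i||\Omega_j|\bigr)+1=T+3(T-1)^2|\Omega_i||\Omega_j|.$$

The next two propositions strengthen those with the same numbers in [1]. Their complete proofs are in the Appendix.

**PROPOSITION 1.** *For any number $\eta$ that satisfies (P1),*

$$\mathcal E^T\le \eta\,R_i^{max}\,\frac{T(T+1)}2 .$$

The original statement, $\mathcal E^T\le\eta R_i^{max}C_T$, follows because $T(T+1)/2\le T+(T-1)^2\le C_T$ for every integer $T\ge1$. In the tiger problem of [1], with $T=6$, $|\Omega_i|=6$ and $|\Omega_j|=3$, the coefficient falls from 1356 to 21.

**PROPOSITION 2.** *Under (P2), for every $\epsilon>0$,*

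$$Pr(\eta>\delta^T+\epsilon)\le 2T\,e^{-2N\epsilon^2/|A_j|^2}.$$

The original statement allows the failure probability $|A_j|T\,e^{-2N\epsilon^2/(|A_j|^2T)}$, which is at least as large because $|A_j|\ge2$ and $T\ge1$. Substituting Proposition 2 into Proposition 1 therefore gives the guarantee.

**THEOREM 1 (PAC bound of [1]).** *Under (P1) and (P2), for every $\epsilon>0$,*

$$\mathcal E^T\le(\delta^T+\epsilon)\,R_i^{max}\,\frac{T(T+1)}2\le(\delta^T+\epsilon)\,R_i^{max}\,C_T$$

*with probability at least*

$$1-2T\,e^{-2N\epsilon^2/|A_j|^2}\;\ge\;1-\frac{|A_j|T}{e^{2NT(\epsilon/(|A_j|T))^2}} .$$

The last expression is the one derived in the Appendix of [1]. Reading its product $|A_j|T$ as the power $|A_j|^T\ge|A_j|T$ only weakens the claim, so that version follows as well.

## 4. ROLE OF THE PREMISES

We do not claim that (P1) and (P2) hold in every application of OPIAM. The first two examples show that the guarantee is false if either is simply omitted. The third explains why we do not reuse the concentration step of [1]. None of the examples is needed for the proof, and all have $A_j=\{0,1\}$.

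**EXAMPLE 1 (WITHOUT P1).** Let $T=2$, and let the state be a fixed fair bit $s$ that both agents observe after step 0. Agent $i$ has one action and earns 1 whenever $a_j=s$, and 0 otherwise. Both models play 0 at step 0. At step 1, $m^*$ plays $s$ and $\dot m$ plays $1-s$. The I-DID contains only $m^*$, and $\dot m$ is the only other candidate.

If $p_t^*$ and $\dot p_t$ record only overall action frequencies, then $\eta=0$. The inferred paths are exact, so (P2) holds and $\delta^T\to0$ as $N\to\infty$. Yet $\mathcal E^T=1$.

**EXAMPLE 2 (WITHOUT P2).** Let $T=1$, and reward $i$ only when $j$ plays 0. The true model plays 0, while all models currently in the I-DID and one further candidate play 1. Agent $i$ observes nothing, so every most probable path is the action 1, and OPIAM selects the further candidate. Then (P1) holds, but for every $N$ we have $\delta^T=0$, $\eta=2$ and the same positive error $\mathcal E^T$.

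**EXAMPLE 3 (SUMMING OVER TIME).** Inequality (6) of [1] asserts that $\sum_t\|\hat p_t-p_t^*\|_1\le\epsilon$ with the original confidence. Take $N=1$ and let every $p_t^*$ be uniform. The sum then always equals $T$. With $\epsilon=T/2$, the inequality gives an impossible event probability at least $1-2Te^{-T/8}$, which is positive at $T=40$. Proposition 2 survives because $\eta$ involves only the worst step and not the sum over steps.

## 5. RELATED WORK

The closest work is [1], and we know of no different proof of its guarantee. According to its abstract, which is all we have seen of it, a later book chapter [2] presents the same algorithm and guarantee. For I-POMDP Lite, Hoang and Low [5] had earlier obtained a discounted bound of the same shape as that of [1], and Eck et al. [4] give one for open many-agent systems. Both bounds contain a factor proportional to the number of observations.

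Proposition 1 is a simulation lemma in the sense of Kearns and Singh [8]. Lobel and Parr [10] prove a tight version for MDPs by a recursion on the overlap of state distributions. For POMDPs, Zheng et al. [13] and Lee et al. [9] fix the policy and bound the distance between distributions over whole trajectories. Zheng et al. do so by switching models one step at a time and summing over prefixes and suffixes. We apply the switch directly to the expected reward, so no distance between trajectory distributions has to be estimated. This is the performance-difference argument of Kakade and Langford [7], in the form used by Ross et al. [11], applied here to the other agent's policy.

Proposition 2 uses two ideas of Hoeffding [6]: his exponential moment bound, and his use of convexity to handle averages of dependent variables. The usual tail bounds reach the confidence of [1] less directly. A union bound over actions and steps gives $2|A_j|Te^{-2N\epsilon^2/|A_j|^2}$, which is twice the permitted value when $T=1$. The $L_1$ inequality of Weissman et al. [12] has a better exponent for $|A_j|>2$, but its prefactor $2^{|A_j|}-2$ must then be traded against that exponent. Convexity covers all $T$ and $|A_j|$ at once.

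## 6. CONCLUDING REMARKS

The PAC guarantee for OPIAM rests on two simple facts. Changing the distribution of one action of $j$ changes the value of a fixed policy only slightly, and empirical action frequencies concentrate at each step. Neither fact involves $i$'s beliefs, which is why the observation spaces disappear from the bound. A useful next step would be to find checkable conditions on a domain under which inferred paths satisfy (P2), at least approximately.

## APPENDIX

**PROOF OF PROPOSITION 1.** Fix a policy $\pi$ of $i$. For $0\le t\le T$, let $J_t$ be its expected total reward when the model being replaced acts by $\sigma^*$ before step $t$ and by $\dot\sigma$ from step $t$ on. Then $J_0=\dot J(\pi)$ and $J_T=J(\pi)$.

The runs defining $J_t$ and $J_{t+1}$ follow the same rules except for one draw, namely $j$'s action at step $t$. Condition on everything generated before this draw, including the state, $j$'s model and $j$'s history $h$. This past has the same distribution in both runs. Let $G(a)$ be the expected reward over steps $t,\dots,T-1$ if the draw yields $a$. It is also the same in both runs, and $|G(a)|\le(T-t)R_i^{max}$. Hence the conditional expected totals agree if $j$'s model is not the one being replaced, and otherwise differ by

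$$\Bigl|\sum_a\bigl(\sigma^*(a\mid h)-\dot\sigma(a\mid h)\bigr)G(a)\Bigr|\le\eta\,(T-t)\,R_i^{max}.$$

Averaging over the past and summing over $t$ gives

$$|J(\pi)-\dot J(\pi)|\le\sum_{t=0}^{T-1}|J_{t+1}-J_t|\le\eta\,R_i^{max}\,\frac{T(T+1)}2 .$$

This holds for every $\pi$, so the maxima of $J$ and $\dot J$ differ by no more. □

The second proof uses the standard bound $\mathbb E\,e^{u(X-p)}\le e^{u^2/8}$ for an indicator $X$ with mean $p$ and any real $u$ [6]. For completeness, the logarithm of the left side is $\log(1-p+pe^u)-pu$. This function and its derivative vanish at $u=0$. Its second derivative is $q(1-q)\le1/4$, where $q=pe^u/(1-p+pe^u)$, so it is at most $u^2/8$.

**PROOF OF PROPOSITION 2.** Put $k=|A_j|$, $\lambda=4N\epsilon/k$, $D_{t,a}=\hat p_t(a)-p_t^*(a)$, and

$$Z=\frac1k\sum_{t,a}e^{\lambda|D_{t,a}|}.$$

By (P2), each $D_{t,a}$ is a centered average of $N$ independent indicators, so $\mathbb E\,e^{\pm\lambda D_{t,a}}\le e^{\lambda^2/(8N)}$. Since $e^{|x|}\le e^x+e^{-x}$, we get $\mathbb E Z\le2Te^{\lambda^2/(8N)}$.

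Suppose that $\eta>\delta^T+\epsilon$. At a step $t$ attaining $\eta$, the triangle inequality gives $\sum_a|D_{t,a}|\ge\eta-\delta^T>\epsilon$. By convexity of the exponential,

$$Z\ge\frac1k\sum_a e^{\lambda|D_{t,a}|}\ge e^{(\lambda/k)\sum_a|D_{t,a}|}>e^{\lambda\epsilon/k}.$$

Because $Z$ does not involve $\dot m$, Markov's inequality yields, however $\dot m$ was selected,

$$Pr(\eta>\delta^T+\epsilon)\le2T\,e^{\lambda^2/(8N)-\lambda\epsilon/k}=2T\,e^{-2N\epsilon^2/k^2}.\qquad\square$$
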